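# Exact, uniform and fast oracle inequalities for statistical linear estimation: an application to reinforcement learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear systems whose matrix and right-hand side are both observed in noise. Ávila Pires and Szepesvári (2012) proved fast oracle inequalities for this problem that are either exact (the leading constant is one) or uniform (one estimator serves every confidence level), and left open whether both properties can hold together. We show that they can, by penalizing with a superlinear convex function of the norm. We then determine every guarantee of this kind. A remainder depending on the comparator's norm and the confidence level is attainable in all dimensions and norms if and only if it satisfies an explicit two-point inequality, and in that case a convex penalty attains it. For the error in the matrix, the characterization has no slack in the constants. We also treat the squared loss, including the ridge penalty. For off-policy value function estimation we obtain an exact, uniform inequality of order $n^{-1/2}$ for an estimator that knows neither the feature covariance nor the mixing time.

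## 1. Introduction

Fix $A\in\mathbb R^{m\times d}$, $b\in\mathbb R^m$ and a positive semi-definite weight matrix $M$, and put

$$\mathcal L_M(\theta)=\|A\theta-b\|_M=\|M^{1/2}(A\theta-b)\|_2 .$$

In a *statistical linear inverse problem* one sees random approximations $\hat A,\hat b$ and must return a vector with small loss. The matrix $A$ may be singular, and the system $A\theta=b$ may have no solution. Both situations occur in off-policy value function estimation, our main application.

This formulation is due to Ávila Pires and Szepesvári (2012), henceforth APS. We also adopt their method of first bounding the loss deterministically in terms of $\hat A-A$ and $\hat b-b$, and only then invoking concentration. Their basic estimator minimizes $\hat{\mathcal L}_M(\theta)+\lambda\|\theta\|$, where $\hat{\mathcal L}_M(\theta)=\|\hat A\theta-\hat b\|_M$. Suppose that the two errors are at most $s_Az_{A,\delta}$ and $s_bz_{b,\delta}$ with probability (w.p.) $1-\delta$, where typically $s_A,s_b\asymp n^{-1/2}$ for sample size $n$. Their Theorem 3.4 states that if $\lambda=s_Az_{A,\delta}$, then w.p. $1-\delta$,

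$$\mathcal L_M(\hat\theta)\le\inf_\theta\big[\mathcal L_M(\theta)+2s_Az_{A,\delta}\|\theta\|\big]+2s_bz_{b,\delta}.\tag{1}$$

This estimator depends on $\delta$. Their Theorem 3.3 removes the dependence but multiplies $\mathcal L_M(\theta)$ by $z_{A,\delta}$. For an inconsistent system, that bound no longer converges to the minimal loss.

### 1.1. Goals

Consider guarantees of the form: w.p. at least $1-\delta$,

$$\mathcal L_M(\hat\theta)\le\inf_\theta\big[\mathcal L_M(\theta)+F(\|\theta\|,\delta)\big].\tag{2}$$

In the terminology of APS, (2) is *exact* because $\mathcal L_M(\theta)$ has coefficient one. It is *uniform* if a single estimator satisfies it for every $\delta$. It is *fast*, in the sense in which their theorems are, if $F=O(s_A\vee s_b)$ for fixed arguments. APS set out to obtain all three properties and reported that they could not.

Our first goal is to obtain them. We show that a minimizer of $\hat{\mathcal L}_M(\theta)+\frac{s_A}{2}\|\theta\|^2$ satisfies, for every $\delta$, w.p. at least $1-\delta$,

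$$\mathcal L_M(\hat\theta)\le\inf_\theta\Big[\mathcal L_M(\theta)+2s_Az_{A,\delta}\|\theta\|+\frac{s_A}{4}\big(\|\theta\|-z_{A,\delta}\big)^2\Big]+2s_bz_{b,\delta}.\tag{3}$$

Our second and main goal is to find every term $G(\|\theta\|,\delta)$ that can take the place of the square in (3). Theorem 3.6 shows that these are precisely the nonnegative functions with

$$\sqrt{G(r_1,\delta_1)}+\sqrt{G(r_2,\delta_2)}\ge\sqrt{s_A\,(r_1-r_2)(z_{A,\delta_2}-z_{A,\delta_1})}$$

whenever both differences are positive. It follows that (1) itself cannot be made uniform. For unbounded noise, no uniform exact remainder is linear in $\|\theta\|$, while at any one chosen confidence level every superlinear growth rate is possible.

Section 2 recalls the value estimation problem. Section 3 contains the general results, and Section 4 applies them and discusses earlier work. Section 5 concludes. All proofs are in the appendix.

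## 2. Value-estimation in Markov Reward Processes

We observe $n$ terms of a stationary sequence $Z_t=(X_t,\tilde R_{t+1},\tilde X_{t+1})$. Given the state $X_t$, the reward and next state $(\tilde R_{t+1},\tilde X_{t+1})$ follow the kernel of the Markov Reward Process to be evaluated. In the *on-policy* case $X_{t+1}=\tilde X_{t+1}$. In the *off-policy* case the states $X_t$ may come from another process.

Let $\gamma\in[0,1)$ be the discount factor, and approximate the value function by $\langle\theta,\phi(\cdot)\rangle$ for a feature map $\phi$ into $\mathbb R^d$. With $\phi_t=\phi(X_t)$ and $\phi_t'=\phi(\tilde X_{t+1})$, set

$$A=\mathbb E\big[\phi_t(\phi_t-\gamma\phi_t')^\top\big],\qquad b=\mathbb E\big[\tilde R_{t+1}\phi_t\big],\qquad C=\mathbb E\big[\phi_t\phi_t^\top\big].$$

We assume $C\succ0$ and write $\hat A,\hat b,\hat C$ for the sample averages. The LSTD method of Bradtke and Barto (1996) solves $\hat A\theta=\hat b$, and $\mathcal L_{C^{-1}}$ is the *projected Bellman error* (Antos et al., 2008). Off-policy, its minimum can be positive, which is why exactness matters. For $\gamma=0$ the problem is random-design linear regression, and $\mathcal L_{C^{-1}}^2$ is the excess risk.

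## 3. Results

Fix any norm $\|\cdot\|$ on $\mathbb R^d$ and define

$$\Delta_A=\sup_{\theta\ne0}\frac{\|(\hat A-A)\theta\|_M}{\|\theta\|},\qquad\Delta_b=\|\hat b-b\|_M .$$

Our stochastic assumption is the one made by APS.

**Assumption 3.1.** *For each $0<\delta<1$, w.p. at least $1-\delta$, both $\Delta_A\le u_\delta:=s_Az_{A,\delta}$ and $\Delta_b\le s_bz_{b,\delta}$.*

A *penalty* is a convex, nondecreasing function $\psi:[0,\infty)\to[0,\infty)$ that vanishes at $0$ but not everywhere. We write $\psi^*(u)=\sup_{t\ge0}[ut-\psi(t)]$ and $\partial\psi(t)=[\psi_-'(t),\psi_+'(t)]$, with $\psi'_-(0)=0$. The quantity that governs our bounds is

$$\Gamma_\psi(r,u)=\sup\big\{(r-t)(a-u):\ t\ge0,\ a\in\partial\psi(t)\big\}.$$

In convex analysis, $\Gamma_\psi(r,u)+ru$ is known as the Fitzpatrick function of $\partial\psi$ (Fitzpatrick, 1988).

### 3.1. Minimizing the unsquared penalized loss

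For a penalty $\psi$, let

$$\hat\theta_\psi\in\arg\min_\theta\big\{\hat{\mathcal L}_M(\theta)+\psi(\|\theta\|)\big\}.$$

The objective is convex and coercive, so a minimizer exists. We begin with a deterministic bound.

**Lemma 3.2.** *For every $u\ge\Delta_A$,*

$$\mathcal L_M(\hat\theta_\psi)\le\inf_\theta\big[\mathcal L_M(\theta)+2u\|\theta\|+\Gamma_\psi(\|\theta\|,u)\big]+2\Delta_b .$$

*Moreover, $\Gamma_\psi(r,u)\le\psi(r)+\psi^*(u)-ru$ for all $r,u\ge0$.*

If $\psi(t)=\lambda t$, then $\Gamma_\psi(r,\lambda)=0$, which gives (1). However, $\Gamma_\psi(r,u)=\infty$ for $u>\lambda$, because a linear penalty cannot absorb an error $\Delta_A\|\hat\theta\|$ of larger slope. A superlinear penalty keeps $\Gamma_\psi$ finite at every noise level.

**Theorem 3.3.** *Let Assumption 3.1 hold and let $\psi$ be a penalty. For every $0<\delta<1$, w.p. at least $1-\delta$,*

$$\mathcal L_M(\hat\theta_\psi)\le\inf_\theta\big[\mathcal L_M(\theta)+2u_\delta\|\theta\|+\Gamma_\psi(\|\theta\|,u_\delta)\big]+2s_bz_{b,\delta}.$$

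*If $\psi(t)=\lambda t+\mu t^2/2$ with $\lambda\ge0$ and $\mu>0$, then*

$$\Gamma_\psi(r,u)\le\frac{(\lambda+\mu r-u)^2}{4\mu}.$$

*In particular, $\lambda=0$ and $\mu=s_A$ give the exact, uniform and fast inequality (3).*

The estimator in (3) does not use the tail functions. Misjudging $s_A$ by a constant factor changes the remainder by at most a constant factor and leaves the leading constant at one.

Other penalties trade growth in $\|\theta\|$ against growth in $z_{A,\delta}$. For example, $\psi(t)=s_A[(1+t)\ln(1+t)-t]$ has $\psi^*(s_Az)=s_A(e^z-1-z)$. It therefore gives (2), uniformly in $\delta$, with the nearly linear remainder

$$F(r,\delta)=s_A\big[r\,z_{A,\delta}+r\ln(1+r)+e^{z_{A,\delta}}\big]+2s_bz_{b,\delta}.$$

### 3.2. Minimizing the squared penalized loss

Fix $k\in\{1,2\}$ and $\rho_0>0$. For $j=0,1,\dots$ let $\rho_j=2^j\rho_0$ and

$$\theta_j\in\arg\min_\theta\big\{\hat{\mathcal L}_M^2(\theta)+\rho_j\|\theta\|^k\big\}.$$

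APS treated the Lasso-like case $k=1$ and left the ridge-like case $k=2$ open. As they do, we select among candidates by an unsquared criterion, without splitting the data. Let $\mathcal P_2=\{0,\theta_0,\theta_1,\dots\}$, and let $\mathcal P_1$ consist of $0$ and the segments $[\theta_{j+1},\theta_j]$. Since $\rho_j\|\theta_j\|^k\le\hat{\mathcal L}_M^2(0)$, we have $\theta_j\to0$, so both sets are compact. Define

$$\tilde\theta\in\arg\min_{\theta\in\mathcal P_k}\big\{\hat{\mathcal L}_M(\theta)+\psi(\|\theta\|)\big\}.$$

**Lemma 3.4.** *For any penalty $\psi$,*

$$\mathcal L_M(\tilde\theta)\le\inf_\theta\Big[\mathcal L_M(\theta)+\Delta_A\|\theta\|+\sqrt{\rho_0\|\theta\|^k}+\psi(2\|\theta\|)\Big]+\psi^*(\Delta_A)+2\Delta_b .$$

This again yields all three properties.

**Theorem 3.5.** *Let Assumption 3.1 hold, and take $\psi(t)=s_At^2/4$ and $\rho_0=s_A^2$. For every $0<\delta<1$, w.p. at least $1-\delta$,*

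$$\mathcal L_M(\tilde\theta)\le\inf_\theta\Big[\mathcal L_M(\theta)+s_A\big(z_{A,\delta}\|\theta\|+\|\theta\|^{k/2}+\|\theta\|^2\big)\Big]+s_Az_{A,\delta}^2+2s_bz_{b,\delta}.$$

### 3.3. Characterizing the attainable remainders

Fix the bounds in Assumption 3.1. Call $G:[0,\infty)\times(0,1)\to\mathbb R$ *attainable* if, for every $m$, $d$, $M$ and norm, some map $(\hat A,\hat b)\mapsto\hat\theta$ has the following property. For every $(A,b)$, every law of $(\hat A,\hat b)$ obeying Assumption 3.1, and every $\delta$, w.p. at least $1-\delta$,

$$\mathcal L_M(\hat\theta)\le\inf_\theta\big[\mathcal L_M(\theta)+2u_\delta\|\theta\|+G(\|\theta\|,\delta)\big]+2\Delta_b .\tag{4}$$

Thus $G$ measures what uniformity costs relative to (1). We assume no sign, monotonicity or regularity for $G$. The next theorem is our main result.

**Theorem 3.6.** *Suppose $\delta\mapsto u_\delta$ is positive, continuous and nonincreasing. The following are equivalent.*

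*(a) $G$ is attainable.*

*(b) $G\ge0$, and whenever $r_1>r_2$ and $u_{\delta_2}>u_{\delta_1}$,*

$$\sqrt{G(r_1,\delta_1)}+\sqrt{G(r_2,\delta_2)}\ \ge\ \sqrt{(r_1-r_2)(u_{\delta_2}-u_{\delta_1})}.\tag{5}$$

*(c) Some penalty $\psi$ satisfies $\Gamma_\psi(r,u_\delta)\le G(r,\delta)$ for all $r,\delta$.*

*Condition (b) is necessary even if (4) is required only when $m=1$, $\hat b=b$ and the norm is $\ell^1$.*

So any guarantee of the form (4), for any estimator, is already given by Lemma 3.2 for some convex penalty. The proof constructs that penalty from $G$. The condition $G\ge0$ also shows that the coefficient $2s_Az_{A,\delta}$ in (1) cannot be lowered.

**Corollary 3.7.** *In the setting of Theorem 3.6, suppose that $u_\delta\to\infty$ as $\delta\to0$.*

*(i) Every attainable $G$ is superlinear in both the norm and the noise level: $G(r,\delta)/r\to\infty$ as $r\to\infty$ for each $\delta$, and $G(r,\delta)/u_\delta\to\infty$ as $\delta\to0$ for each $r$.*

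*(ii) Given $\delta_0$ and any $g:[0,\infty)\to[0,\infty)$ with $g(r)/r\to\infty$, some attainable $G$ has $G(\cdot,\delta_0)\le g$.*

*(iii) Suppose $u_\delta$ takes every positive value, and let $G_\mu(r,\delta)=(\mu r-u_\delta)^2/(4\mu)$ for some $\mu>0$. Every attainable $G\le G_\mu$ equals $G_\mu$ for all $r>0$ and all $\delta$.*

Part (iii) applies, for instance, when $z_{A,\delta}=\sqrt{\ln(1/\delta)}$. It says that the square in (3) cannot be lowered at any point with $r>0$ without being raised at another.

Theorem 3.6 concerns nonrandomized estimators and the worst case over dimensions, norms and noise laws. Up to a constant factor, the same trade-off holds for Gaussian noise in each fixed dimension and norm. Take $M=I$ and a vector $w$ of dual norm one, and consider

$$A=a\,e_1w^\top,\qquad\hat A=(a+s\xi)\,e_1w^\top,\qquad\hat b=b=Be_1,\qquad\xi\sim N(0,1).\tag{6}$$

Here $s>0$ is known. Let $q_\delta$ be the upper $\delta$-quantile of $N(0,1)$. Assumption 3.1 holds with $u_\delta=sq_{\delta/2}$.

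**Theorem 3.8.** *Suppose a possibly randomized estimator satisfies (2) in model (6), with a finite $F\ge0$, for all $a\in\mathbb R$, $B>0$ and $\delta<1/2$. Then for all $r_1,r_2\ge0$ and $\delta_1,\delta_2<1/2$,*

$$\sqrt{F(r_1,\delta_1)}+\sqrt{F(r_2,\delta_2)}\ \ge\ \sqrt{s\,(r_1+r_2)(q_{\delta_1}+q_{\delta_2})}.\tag{7}$$

*This has two consequences.*

*(i) Some $\hat\theta_\psi$ satisfies (2) in this model, for all $\delta$, with remainder $3F(r,\delta/2)$.*

*(ii) If $F(r,\delta)=s(\alpha r^2+\kappa rq_{\delta/2}+\beta q_{\delta/2}^2)$ with $\alpha,\beta,\kappa\ge0$, then $\alpha\beta\ge1/16$. For every $\alpha>0$, a quadratic penalty attains $\alpha\beta=1/16$.*

## 4. Value-estimation in Markov Reward Processes: Results

We return to the setting of Section 2. Put $M=C^{-1}$, also in the definitions of $\Delta_A$ and $\Delta_b$, and write $\mathcal L=\mathcal L_{C^{-1}}$. If $C$ is known, Section 3 applies directly.

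An unknown $C$ is a second obstacle to exactness. APS substitute a fixed weight $M'$, which multiplies the oracle's loss by the square root of the condition number of $M'^{1/2}CM'^{1/2}$. We use the usual empirical weight instead:

$$\check\theta\in\arg\min_\theta\big\{\|\hat A\theta-\hat b\|_{\hat C^+}+\psi(\|\theta\|)\big\}.$$

Here $\hat C^+$ is the pseudo-inverse, so $\hat C$ may be singular. Let $\Delta_C$ be the spectral norm of $C^{-1/2}\hat CC^{-1/2}-I$.

**Lemma 4.1.** *Suppose $|\tilde R_{t+1}|\le R$, and let $W=\inf_\theta[\mathcal L(\theta)+\Delta_A\|\theta\|+\psi(\|\theta\|)]+\Delta_b$. Then*

$$\mathcal L(\check\theta)\le W+\psi^*(\Delta_A)+\Delta_b+\tfrac32\Delta_CR .$$

*If $\Delta_C\le1/2$, then $R$ may be replaced by $\min(R,2W)$.*

Say that $(Z_t)$ *mixes in time $\tau$*, for an integer $\tau\ge1$, if for all $t,\ell\ge1$ the conditional law of $Z_{t+\ell\tau}$ given $Z_1,\dots,Z_t$ is almost surely within total variation distance $2^{-\ell}$ of the law of $Z_1$. Independent data have $\tau=1$, and a stationary uniformly ergodic chain has some finite $\tau$.

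**Theorem 4.2.** *Suppose that $(Z_t)$ mixes in time $\tau$ and that, almost surely,*

$$|\tilde R_{t+1}|\le R,\qquad\|\phi_t\|_2\vee\|\phi_t'\|_2\le H,\qquad\|\phi_t\|_{C^{-1}}\le K .$$

*Use the Euclidean norm and $\psi(t)=ct^2/\sqrt n$, for any $c>0$. Put $\zeta_\delta=15\sqrt{\tau\ln(6/\delta)}$. For every $n\ge1$ and $0<\delta<1$, w.p. at least $1-\delta$,*

$$\mathcal L(\check\theta)\le\inf_\theta\left[\mathcal L(\theta)+\frac{(c\|\theta\|_2+KH\zeta_\delta)^2}{c\sqrt n}\right]+\frac{(2K+\frac32K^2)R\,\zeta_\delta}{\sqrt n}.$$

The estimator uses none of $\delta,C,\tau,K,H,R$. The theorem needs no minimal sample size, no invertibility of $A$ and no solvability of $A\theta=b$. With $\gamma=0$ it covers bounded random-design regression, another case in which APS knew of no exact, uniform and fast inequality.

Superlinear growth in $\|\theta\|$ remains necessary here, even for bounded independent data. For $\gamma\in(0,1)$, take states $x_0,x_+,x_-$ with scalar features $1,0,2/\gamma$. Let $X_t=x_0$ and $\tilde R_{t+1}=1$, and let $\tilde X_{t+1}=x_\pm$ independently w.p. $(1\pm a)/2$. Then $A=a$ and $b=C=1$.

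**Proposition 4.3.** *Suppose a sequence of estimators based on this sample satisfies (2) with remainder $F(|\theta|,\delta)/\sqrt n$ for all $n$, $a\in(-1,1)$ and $\delta<1/2$, where $F\ge0$ is finite. Then $F$ obeys (7) with $s=1$. In particular, $F(r,\delta)/r\to\infty$ as $r\to\infty$.*

### 4.1. Related work

**Linear value estimation.** APS is the closest work. Our Theorem 3.3 contains their Theorem 3.4, and our Theorems 3.3 and 3.5 supply the combination of properties missing from their Theorems 3.3, 3.4, 3.6 and 3.7. For a consistent system, their inexact bound evaluated at a solution is linear in that solution's norm and can be smaller than (3).

Geist et al. (2012) bound the residual of a Dantzig-type estimator, including off-policy, for an oracle choice of its parameter. Perdomo et al. (2022) and Amortila et al. (2026) give sharp bounds on the value error under realizability and invertibility assumptions. Mou et al. (2020) determine optimal approximation factors for projected fixed-point equations. These three papers address a different criterion, and our results neither imply theirs nor follow from them.

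**Tuning without a confidence level.** Bellec and Tsybakov (2016) and Bellec et al. (2018) showed that the Lasso's parameter need not depend on $\delta$. In their regression model the design is observed exactly, whereas the obstruction in Theorem 3.6 comes from noise in the matrix. Devroye et al. (2016) study the gap between $\delta$-dependent and $\delta$-free estimators of a mean.

**Parameter-free optimization.** Paying $\psi$ of an unknown norm plus $\psi^*$ of an unknown scale is an existing idea. Cutkosky and Mhammedi (2024) prove online regret bounds of this shape, with lower bounds that match up to logarithmic factors. Theirs is the nearest precedent for our trade-off.

Carmon and Hinder (2024) bound from below the price of not knowing the distance to the optimum and the Lipschitz constant. Lawrence et al. (2025) adapt to the distance using norm regularization, and Kreisler et al. (2026) adapt to both quantities by clipping predictions. Both methods are tuned to a given confidence level. Dorn et al. (2026) give a relation between the expected risks on two instances and match it on that two-instance family. We know of no earlier necessary and sufficient condition, with exact constants, covering all comparator norms and confidence levels.

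**Tools.** Fitzpatrick functions refine the Fenchel–Young inequality, and Rakotomandimby et al. (2024) use them to construct loss functions. Square-root inequalities of the form (5) are known for convex representations of monotone operators (see Simons, 2011). What is new here is that (5) constrains every estimator and suffices for attainability. Comparing two instances to limit adaptation is classical (e.g., Brown and Low, 1996).

## 5. Conclusion and future work

Exactness, uniformity and fast rates are compatible in statistical linear inverse problems. Inequality (5) describes their cost, and convex functions of the norm attain every guarantee that it allows. Three questions remain.

**The error in $b$.** Our characterization concerns the error in $A$. We have not optimized the coefficient of $\Delta_b$.

**Fixed geometry.** For a fixed norm and dimension, Theorem 3.8 determines the attainable remainders in model (6) up to a factor of three and a halving of $\delta$. We do not know the exact set for the Euclidean norm. Nor do we claim that Theorem 4.2 is optimal in $K$, $H$ or $\tau$.

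**Structured problems.** Like those of APS, our remainders depend on the comparator only through its norm. The lower bounds do not exclude smaller remainders that exploit sparsity or the conditioning of $A$.

## Appendix: Proofs

We use three elementary facts. First, the triangle inequality gives

$$|\mathcal L_M(\theta)-\hat{\mathcal L}_M(\theta)|\le\Delta_A\|\theta\|+\Delta_b .\tag{8}$$

Second, for $P,Q\ge0$ and $\ell>0$,

$$\inf_{x,y>0,\ x+y=\ell}\Big(\frac Px+\frac Qy\Big)=\frac{(\sqrt P+\sqrt Q)^2}{\ell}.\tag{9}$$

Third, let $f$ be convex, let $x$ minimize $f+\psi(\|\cdot\|)$, and put $t=\|x\|$ and $r=\|\theta\|$. Then

$$f(x)-f(\theta)\le a(r-t),\qquad a=\begin{cases}\psi_+'(t),&r\ge t,\\ \psi_-'(t),&r<t.\end{cases}\tag{10}$$

Indeed, comparing $x$ with $(1-\epsilon)x+\epsilon\theta$, and using the convexity of $f$ and the monotonicity of $\psi$, gives $\epsilon[f(x)-f(\theta)]\le\psi(t+\epsilon(r-t))-\psi(t)$. Divide by $\epsilon$ and let $\epsilon\downarrow0$.

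### A.1. Lemma 3.2 and Theorem 3.3

Let $t=\|\hat\theta_\psi\|$ and $r=\|\theta\|$. By (8) and (10), for some $a\in\partial\psi(t)$,

$$\begin{aligned}\mathcal L_M(\hat\theta_\psi)-\mathcal L_M(\theta)&\le a(r-t)+u(r+t)+2\Delta_b\\&=2ur+(r-t)(a-u)+2\Delta_b .\end{aligned}$$

This proves the first claim of the lemma. For the second, every $t\ge0$ and $a\in\partial\psi(t)$ satisfy $a(r-t)\le\psi(r)-\psi(t)$. Hence

$$(r-t)(a-u)\le\psi(r)+[ut-\psi(t)]-ru\le\psi(r)+\psi^*(u)-ru .$$

For the theorem, take $u=u_\delta$ on the event of Assumption 3.1. If $\psi(t)=\lambda t+\mu t^2/2$, it suffices to consider $a=\lambda+\mu t$ in the definition of $\Gamma_\psi$, since at $t=0$ the expression is nondecreasing in $a$. Now apply $xy\le(x+y)^2/4$ with $x=\mu(r-t)$ and $y=\lambda+\mu t-u$. ∎

### A.2. Lemma 3.4 and Theorem 3.5

Fix $\theta$, and put $r=\|\theta\|$, $h=\hat{\mathcal L}_M^2$ and $t_j=\|\theta_j\|$. We claim that some $p\in\mathcal P_k$ satisfies

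$$\|p\|\le2r,\qquad h(p)\le h(\theta)+\rho_0r^k .\tag{11}$$

If $r=0$, take $p=0$. If $t_0\le2r$, take $p=\theta_0$. Otherwise, since $t_j\to0$, there is a $j$ with $t_j>2r\ge t_{j+1}$. If $t_{j+1}\ge r$, the optimality of $\theta_{j+1}$ gives $h(\theta_{j+1})\le h(\theta)$, and we take $p=\theta_{j+1}$.

For $k=2$ this last case always occurs. By (10),

$$\begin{aligned}h(\theta_j)-h(\theta_{j+1})&\le2\rho_jt_j(t_{j+1}-t_j),\\ h(\theta_{j+1})-h(\theta_j)&\le4\rho_jt_{j+1}(t_j-t_{j+1}).\end{aligned}$$

Adding these gives $(t_j-t_{j+1})(2t_{j+1}-t_j)\ge0$, so $t_{j+1}\ge t_j/2>r$.

It remains to treat $k=1$ with $t_{j+1}<r$. Put

$$\eta=\frac{2(r-t_{j+1})}{t_j-t_{j+1}}\in(0,1),\qquad p=(1-\eta)\theta_{j+1}+\eta\theta_j .$$

Then $\|p\|\le t_{j+1}+2(r-t_{j+1})\le2r$. Using in turn the convexity of $h$, the optimality of $\theta_j$ and the optimality of $\theta_{j+1}$,

$$\begin{aligned}h(p)&\le h(\theta_{j+1})+\eta[h(\theta_j)-h(\theta_{j+1})]\\&\le h(\theta_{j+1})-\eta\rho_j(t_j-t_{j+1})\\&=h(\theta_{j+1})-\rho_{j+1}(r-t_{j+1})\le h(\theta).\end{aligned}$$

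This proves (11). By (8), the definition of $\psi^*$, and comparison of $\tilde\theta$ with $p$,

$$\begin{aligned}\mathcal L_M(\tilde\theta)&\le\hat{\mathcal L}_M(\tilde\theta)+\psi(\|\tilde\theta\|)+\psi^*(\Delta_A)+\Delta_b\\&\le\hat{\mathcal L}_M(\theta)+\sqrt{\rho_0r^k}+\psi(2r)+\psi^*(\Delta_A)+\Delta_b .\end{aligned}$$

A second use of (8) proves the lemma. The theorem follows because its penalty has $\psi(2r)=s_Ar^2$ and $\psi^*(u)=u^2/s_A$. ∎

### A.3. Theorem 3.6

**(c) implies (a).** Apply Lemma 3.2 with $u=u_\delta$.

**(b) implies (c).** Set $p(0)=0$ and, for $t>0$,

$$p(t)=0\vee\sup\Big\{u_\delta-\frac{G(r,\delta)}{t-r}:\ 0\le r<t,\ 0<\delta<1\Big\}.$$

Since $G\ge0$, the function $p$ is nondecreasing. For $r_2<t<r_1$ and any $\delta_1,\delta_2$,

$$\frac{G(r_1,\delta_1)}{r_1-t}+\frac{G(r_2,\delta_2)}{t-r_2}\ge u_{\delta_2}-u_{\delta_1}.$$

This is trivial when the right side is nonpositive, and otherwise follows from (9) and (5). Therefore

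$$p(t)\le u_\delta+\frac{G(r,\delta)}{r-t}\qquad\text{for all }r>t\text{ and all }\delta.\tag{12}$$

In particular, $p$ is finite. It is positive for large $t$, because $p(t)\ge u_\delta-G(0,\delta)/t$. So $\psi(t)=\int_0^tp$ is a penalty, and its one-sided derivatives are the one-sided limits of $p$.

Take $t\ge0$, $a\in\partial\psi(t)$ and any $r,\delta$.

- If $r<t$, then $a\ge p(t')\ge u_\delta-G(r,\delta)/(t'-r)$ for $r<t'<t$.
- If $r>t$, then (12) gives $a\le p(t')\le u_\delta+G(r,\delta)/(r-t')$ for $t<t'<r$.

Letting $t'\to t$ yields $(r-t)(a-u_\delta)\le G(r,\delta)$ in both cases. For $r=t$ the same inequality follows from $G\ge0$. Thus $\Gamma_\psi(r,u_\delta)\le G(r,\delta)$.

**(a) implies (b).** Take $m=1$, $M=1$, $d\ge3$, the $\ell^1$-norm and $\hat b=b$. Then $\Delta_A=\|\hat A-A\|_\infty$ and $\Delta_b=0$. Let $\hat\theta(\cdot,\cdot)$ attain $G$.

*Step 1: if $\|A'-A\|_\infty<u_\delta$, then the vector $\hat\theta(A',b)$ satisfies (4) for $(A,b)$ at level $\delta$.*

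By continuity there is $\pi\in(\delta,1)$ with $\|A'-A\|_\infty\le u_\pi$. Let $\hat A=A'$ w.p. $\pi$ and $\hat A=A$ otherwise. For $\delta'\le\pi$, the bound $\Delta_A\le u_{\delta'}$ holds surely. For $\delta'>\pi$, it holds w.p. at least $1-\pi>1-\delta'$. So this law obeys Assumption 3.1. If (4) failed at $A'$, it would fail w.p. at least $\pi>\delta$, a contradiction.

*Step 2: a family of systems with the same observation.*

Fix $a,B>0$. Let $A'=(a,\dots,a)$, $b=B$, $x=\hat\theta(A',B)$ and $t=\|x\|_1$. Choose $j$ with $|x_j|\le t/d$, and put $\kappa=1-2/d$. For $0<u<u_\delta$, define the true row vector $A$ by

$$A_j=a+u,\qquad A_i=a-u\,\mathrm{sign}(x_i)\quad(i\ne j).$$

Then $\|A'-A\|_\infty=u$, and

$$Ax\le at+u|x_j|-u(t-|x_j|)\le(a-\kappa u)t .$$

Hence $\mathcal L_M(x)\ge B-(a-\kappa u)t$. If $(a+u_\delta)r\le B$, the comparator $re_j$ has loss $B-(a+u)r$. Applying Step 1 and letting $u\uparrow u_\delta$, we obtain

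$$(a-u_\delta)r-(a-\kappa u_\delta)t\le G(r,\delta)\qquad\text{whenever }(a+u_\delta)r\le B.\tag{13}$$

The number $t$ depends on $a,B,d$, but not on $r$ or $\delta$.

*Step 3: eliminating $t$.*

Taking $a=\kappa u_\delta$ and $B$ large in (13) gives $G(r,\delta)\ge-2u_\delta r/d$. Letting $d\to\infty$ shows that $G\ge0$.

Now write $u_i=u_{\delta_i}$ and $G_i=G(r_i,\delta_i)$, where $r_1>r_2$ and $u_2>u_1$. Fix $a\in(u_1,u_2)$ and $B=(a+u_2)r_1$, and take $d$ so large that $\kappa u_2>a$. Applying (13) at both points, with the same $t$, gives

$$\frac{(a-u_1)r_1-G_1}{a-\kappa u_1}\le t\le\frac{(u_2-a)r_2+G_2}{\kappa u_2-a}.$$

Drop $t$ and let $d\to\infty$:

$$r_1-r_2\le\frac{G_1}{a-u_1}+\frac{G_2}{u_2-a}.$$

Taking the infimum over $a$ by (9) gives (5). ∎

### A.4. Corollary 3.7

(i) Apply (5) with $r_2=0$ and let $r_1\to\infty$. This gives $\liminf_{r\to\infty}G(r,\delta_1)/r\ge u_{\delta_2}-u_{\delta_1}$, and $u_{\delta_2}$ can be arbitrarily large. Letting $\delta_2\to0$ in (5) instead gives $\liminf_{\delta\to0}G(r_2,\delta)/u_\delta\ge r_1-r_2$, and $r_1$ can be arbitrarily large.

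(ii) For $v,t\ge0$ put

$$h(v)=\sup_{r\ge0}\,(vr-g(r))_+,\qquad\chi(t)=\sup_{v\ge0}\,[vt-h(v)].$$

Since $g$ is nonnegative and superlinear, $h$ is finite and $h(0)=0$. The function $\chi$ is convex and nondecreasing, with $\chi(0)=0$ and $0\le\chi\le g$. So $\psi(t)=u_{\delta_0}t+\chi(t)$ is a penalty, and $\psi^*(u)\le h((u-u_{\delta_0})_+)$. By Lemma 3.2, $G(r,\delta)=\Gamma_\psi(r,u_\delta)$ is finite and attainable, and $G(r,\delta_0)\le\chi(r)\le g(r)$.

(iii) Fix $r>0$ and $\delta$. If $u_\delta=\mu r$, the claim follows from $G\ge0$. Otherwise put $r'=u_\delta/\mu$ and choose $\delta'$ with $u_{\delta'}=\mu r$. Then $G_\mu(r',\delta')=G_\mu(r,\delta)$. Inequality (5), applied to the two points in the appropriate order, reads

$$\sqrt{G(r,\delta)}+\sqrt{G(r',\delta')}\ge2\sqrt{G_\mu(r,\delta)} .$$

Since $G\le G_\mu$, equality must hold at both points. ∎

### A.5. Theorem 3.8 and Proposition 4.3

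Write $F_i=F(r_i,\delta_i)$ and $q_i=q_{\delta_i}$. Take $a_1,a_2>0$ with $a_1+a_2<s(q_1+q_2)$, and take $B>a_1r_1\vee a_2r_2$. Choose $\bar\theta$ with $\|\bar\theta\|=w^\top\bar\theta=1$. Let $x=w^\top\hat\theta$, so that $\mathcal L_M(\hat\theta)\ge B-ax$.

- Under $a=a_1$, comparison with $r_1\bar\theta$ gives $x\ge r_1-F_1/a_1$ w.p. at least $1-\delta_1$.
- Under $a=-a_2$, comparison with $-r_2\bar\theta$ gives $x\le-r_2+F_2/a_2$ w.p. at least $1-\delta_2$.

If these two ranges of $x$ were disjoint, they would give a test between the two values of $a$ with error probabilities at most $\delta_1$ and $\delta_2$. Pick $y\in(a_1-sq_1,\ sq_2-a_2)$. The likelihood ratio test that selects $a_1$ when $a+s\xi>y$ has error probabilities strictly greater than $\delta_1$ and $\delta_2$, respectively. By the Neyman–Pearson lemma, no test improves on both errors of a likelihood ratio test. So the ranges intersect, which means that

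$$r_1+r_2\le F_1/a_1+F_2/a_2 .$$

Taking the infimum over $a_1,a_2$ by (9) proves (7).

For (i), set $G(r,\delta)=F(r,\delta/2)$ and $u_\delta=sq_{\delta/2}$. By (7), $G$ satisfies condition (b) of Theorem 3.6. Taking two equal points in (7) also gives $G(r,\delta)\ge ru_\delta$. The penalty from Theorem 3.6(c) therefore has remainder at most $2ru_\delta+G\le3G$.

For (ii), fix $\delta_1$ and $v>0$, put $r_2=0$ and $r_1=vq_{\delta_2/2}$, and let $\delta_2\to0$. Since $q_\delta/q_{\delta/2}\to1$, (7) gives $\sqrt\alpha\,v+\sqrt\beta\ge\sqrt v$. As this holds for all $v>0$, we get $\alpha\beta\ge1/16$. Conversely, Lemma 3.2 with $\psi(t)=\mu t^2/2$ and $\mu=4\alpha s$ gives a remainder of the stated form, with $\kappa=3/2$ and $\beta=1/(16\alpha)$.

For Proposition 4.3, repeat the argument with $B=1$ and the hypotheses $a=a_1/\sqrt n$ and $a=-a_2/\sqrt n$, where $a_1+a_2<q_1+q_2$. For large $n$, the two ranges for $x=\hat\theta$ are as above. The likelihood ratio is increasing in $T_n=\sqrt n\hat A$, a normalized sum of independent signs. By the central limit theorem, $T_n$ converges in law to $N(a_1,1)$ and $N(-a_2,1)$ under the two hypotheses. For $y\in(a_1-q_1,q_2-a_2)$ and large $n$, the test $T_n>y$ thus has errors exceeding $\delta_1$ and $\delta_2$, and (7) follows as before. Superlinearity follows as in Corollary 3.7(i). ∎

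### A.6. Lemma 4.1

Every residual $x=\hat A\theta-\hat b$ lies in the span of $\phi_1,\dots,\phi_n$, which is the range of $\hat C$. For such $x$,

$$\|x\|_{\hat C^+}=\sup\{w^\top x:\ w^\top\hat Cw\le1\}.$$

Since $(1-\Delta_C)C\preceq\hat C\preceq(1+\Delta_C)C$, it follows that

$$\sqrt{(1-\Delta_C)_+}\;\|x\|_{\hat C^+}\le\|x\|_{C^{-1}}\le\sqrt{1+\Delta_C}\;\|x\|_{\hat C^+}.\tag{14}$$

Let $V$ be the minimum of the objective defining $\check\theta$. Comparison with $\theta=0$, and Cauchy–Schwarz in the supremum above, give $V\le\|\hat b\|_{\hat C^+}\le R$.

The left inequality in (14), together with (8) and $1-\Delta_C\le\sqrt{(1-\Delta_C)_+}\le1$, gives $(1-\Delta_C)V\le W$. In particular, $V\le2W$ when $\Delta_C\le1/2$. Finally, (8) and the right inequality in (14) give

$$\begin{aligned}\mathcal L(\check\theta)&\le\|\hat A\check\theta-\hat b\|_{C^{-1}}+\psi(\|\check\theta\|)+\psi^*(\Delta_A)+\Delta_b\\&\le(1+\Delta_C/2)V+\psi^*(\Delta_A)+\Delta_b\\&\le W+\tfrac32\Delta_CV+\psi^*(\Delta_A)+\Delta_b .\end{aligned}$$

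The two bounds on $V$ complete the proof. ∎

### A.7. Theorem 4.2

We use Theorem 3.5 of Pinelis (1994): if $D_1,\dots,D_N$ are martingale differences in a separable Hilbert space with $\|D_i\|\le c_i$ almost surely, then

$$\mathbb P\Big(\Big\|\sum_iD_i\Big\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_ic_i^2}\Big).$$

Let $f$ take values in a Euclidean space, with $\|f(Z_1)\|\le1$ almost surely, and put $\bar f=f-\mathbb Ef(Z_1)$. Split $\{1,\dots,n\}$ into its nonempty residue classes modulo $\tau$.

Consider one class, with observations $Y_1,\dots,Y_N$ and natural filtration $(\mathcal F_i)$. Mixing gives $\|\mathbb E[\bar f(Y_l)\mid\mathcal F_i]\|\le2\cdot2^{-(l-i)}$ for $l\ge i$. So $S=\sum_l\bar f(Y_l)$ is the sum of the martingale differences

$$D_i=\sum_{l\ge i}\big(\mathbb E[\bar f(Y_l)\mid\mathcal F_i]-\mathbb E[\bar f(Y_l)\mid\mathcal F_{i-1}]\big),\qquad\|D_i\|\le4+2=6 .$$

Integrating the tail bound gives

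$$\mathbb E\exp\big(\|S\|^2/(216N)\big)\le1+\int_1^\infty2y^{-3}\,dy=2 .$$

Let $N_j$ be the class sizes, and put $\sigma=\sum_j\sqrt{216N_j}\le15\sqrt{\tau n}$. The convexity of $x\mapsto\exp(\|x\|^2)$ gives

$$\mathbb E\exp\Big(\Big\|\sum_{t\le n}\bar f(Z_t)\Big\|^2\big/\sigma^2\Big)\le2 .$$

By Markov's inequality, $\|n^{-1}\sum_t\bar f(Z_t)\|\le\zeta_\delta/\sqrt n$ w.p. at least $1-\delta/3$.

Apply this, after scaling, to

$$C^{-1/2}\phi_t(\phi_t-\gamma\phi_t')^\top,\qquad C^{-1/2}\phi_t\tilde R_{t+1},\qquad C^{-1/2}\phi_t\phi_t^\top C^{-1/2}.$$

Their Frobenius norms are at most $2KH$, $KR$ and $K^2$. Hence, w.p. at least $1-\delta$,

$$\Delta_A\le\frac{2KH\zeta_\delta}{\sqrt n},\qquad\Delta_b\le\frac{KR\zeta_\delta}{\sqrt n},\qquad\Delta_C\le\frac{K^2\zeta_\delta}{\sqrt n}.$$

Substituting these bounds and $\psi^*(u)=u^2\sqrt n/(4c)$ into Lemma 4.1 proves the theorem. ∎

## References

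- Amortila, P., Huang, A., Krishnamurthy, A. and Jiang, N. (2026). A unifying view of coverage in linear off-policy evaluation. *ICLR*. arXiv:2601.19030.
- Antos, A., Szepesvári, Cs. and Munos, R. (2008). Learning near-optimal policies with Bellman-residual minimization based fitted policy iteration and a single sample path. *Machine Learning* 71.
- Ávila Pires, B. and Szepesvári, Cs. (2012). Statistical linear estimation with penalized estimators: an application to reinforcement learning. *ICML*. arXiv:1206.6444.
- Bellec, P. C., Lecué, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. *Annals of Statistics* 46. arXiv:1605.08651.
- Bellec, P. C. and Tsybakov, A. B. (2016). Bounds on the prediction error of penalized least squares estimators with convex penalty. arXiv:1609.06675.
- Bradtke, S. J. and Barto, A. G. (1996). Linear least-squares algorithms for temporal difference learning. *Machine Learning* 22.
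- Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Annals of Statistics* 24.
- Carmon, Y. and Hinder, O. (2024). The price of adaptivity in stochastic convex optimization. *COLT*.
- Cutkosky, A. and Mhammedi, Z. (2024). Fully unconstrained online learning. arXiv:2405.20540.
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics* 44.
- Dorn, Y., Osmanov, O., Loginov, T., Tupitsa, N., Dvinskikh, D. and Gasnikov, A. (2026). Adaptive two-points zero-order accelerated methods for stochastic convex optimization problems. arXiv:2610.15202.
- Fitzpatrick, S. (1988). Representing monotone operators by convex functions. *Proceedings of the Centre for Mathematical Analysis, Australian National University* 20.
- Geist, M., Scherrer, B., Lazaric, A. and Ghavamzadeh, M. (2012). A Dantzig selector approach to temporal difference learning. *ICML*. arXiv:1206.6480.
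- Kreisler, I., Carmon, Y. and Hinder, O. (2026). Clipping the price of adaptivity at the tail. arXiv:2606.22669.
- Lawrence, J., Kalinsky, A., Bradfield, H., Carmon, Y. and Hinder, O. (2025). The sample complexity of parameter-free stochastic convex optimization. arXiv:2506.11336.
- Mou, W., Pananjady, A. and Wainwright, M. J. (2020). Optimal oracle inequalities for solving projected fixed-point equations. arXiv:2012.05299.
- Perdomo, J. C., Krishnamurthy, A., Bartlett, P. and Kakade, S. (2022). A complete characterization of linear estimators for offline policy evaluation. arXiv:2203.04236.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability* 22.
- Rakotomandimby, S., Chancelier, J.-P., De Lara, M. and Blondel, M. (2024). Learning with Fitzpatrick losses. arXiv:2405.14574.
- Simons, S. (2011). Banach SSD spaces and classes of monotone sets. *Journal of Convex Analysis* 18. arXiv:0908.0383.
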